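# A SHARP DEPTH THRESHOLD FOR THE REGRET OF RMSPROP AND ADAMNC ON WIDE INTERPOLATING NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how deep a wide network must be for RMSProp and AdamNC (Adam without bias correction), with constant hyperparameters, to have sublinear logistic regret on data that it can interpolate. Let distinct inputs have correlation at most $1-\Delta$ in absolute value, and let $\chi>1$ be the mean squared derivative of the activation. For $\beta_1<\beta_2$ and a small stabilizer, there is a transition at depth $L_*=\log(1/\Delta)/\log\chi$, within a window that does not depend on $\Delta$. Below the window, three linearly separable points in a fixed cyclic order cause linear regret at all sufficiently large widths, whatever the learning rate. Above it, the regret is $\mathcal O(n\log^2T)$ for any $n$ points, any labels and any order, at width polylogarithmic in the horizon $T$. Under i.i.d. sampling, failure persists up to depth $L_*/2$, even without a small stabilizer.

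## 1 INTRODUCTION

RMSProp (Tieleman & Hinton, 2012) and Adam (Kingma & Ba, 2015) rescale each coordinate of the update by a running estimate of the size of its gradient. With constant decay rates they can have linear regret (Reddi et al., 2018; Heilman & Mohanty, 2026). Those counterexamples use conflicting losses, which no parameter minimizes simultaneously. A wide network can fit all its examples at once. Gradient descent provably does so when the neural tangent kernel (NTK) separates the data (Ji & Telgarsky, 2020; Chen et al., 2021).

It is therefore natural to hope that width and interpolation also protect Adam. The manuscript *Regret Analysis of RMSProp and AdamNC for Training Deep Interpolating Neural Networks* (Anonymous) asks which conditions on width, depth and hyperparameters are required for small regret. It gives sufficient conditions on the width, in a scaling where the network's outputs can hardly move (see Section A).

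We study this question under variance-preserving initialization, with the stabilizer on the scale of the gradient entries. The answer is that no width is sufficient by itself, and that depth decides.

**Our contributions.** We locate the required depth up to an additive term independent of $\Delta$ (Corollary 1). Below it, the second-moment memory makes the algorithm learn the difference between two nearby inputs with the wrong sign (Theorem 1). Above it, backpropagated signals of different inputs are nearly independent. The denominator does not see their signs, so interference between examples almost cancels (Theorem 2). We also find a second mechanism, a reweighting of the layers, which causes failure under i.i.d. sampling (Theorem 3). To our knowledge, these are the first results in which growing depth is both necessary and sufficient for an optimizer to learn.

**Related works.** Section A compares these results with earlier ones and credits the tools we use.

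**Notations.** We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$ and $0/0=0$. The variable $Z$ is standard Gaussian. Scalar operations act entrywise on vectors. Unless stated otherwise, $c,C>0$ depend only on the activation and on $\beta_1,\beta_2$, and may change from line to line. We write $u\asymp u'$ if $cu'\le u\le Cu'$.

## 2 PRELIMINARY

Let $\mathcal S=\{(\boldsymbol x_i,y_i)\}_{i\in[n]}$, with unit vectors $\boldsymbol x_i\in\mathbb R^d$ and labels $y_i\in\{\pm1\}$. A *stream* is a sequence of indices $i_1,i_2,\dots$. For a network $\Phi$ and $f(z)=\log(1+e^{-z})$, set
$$F_t(\boldsymbol w)=f\big(y_{i_t}\Phi(\boldsymbol w,\boldsymbol x_{i_t})\big),\qquad R(T)=\sum_{t\le T}F_t(\boldsymbol w_t)-\inf_{\boldsymbol w}\sum_{t\le T}F_t(\boldsymbol w).$$

**Assumption 1** ($\Delta$-separation). *For some $\Delta\in(0,1)$, $|\langle\boldsymbol x_i,\boldsymbol x_j\rangle|\le1-\Delta$ whenever $i\ne j$.*

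The network has $L\ge2$ hidden layers of width $m$:
$$\boldsymbol\varphi^{(0)}=\boldsymbol x,\quad \boldsymbol h^{(l)}=\boldsymbol W^{(l)}\boldsymbol\varphi^{(l-1)},\quad\boldsymbol\varphi^{(l)}=\sigma(\boldsymbol h^{(l)}),\quad\Phi(\boldsymbol w,\boldsymbol x)=\boldsymbol a^\top\boldsymbol\varphi^{(L)}/\sqrt m .$$
The vector $\boldsymbol w$ collects all the $\boldsymbol W^{(l)}$, and $\boldsymbol a$ is not trained. Initial entries are independent. They are $\mathcal N(0,1)$ in $\boldsymbol W^{(1)}$ and $\boldsymbol a$, and $\mathcal N(0,1/m)$ elsewhere.

**Assumption 2.** *The activation $\sigma$ is non-affine and $C^3$, with $\sigma',\sigma'',\sigma'''$ bounded. Moreover, $\mathbb E\sigma(Z)^2=1$ and $\chi:=\mathbb E\sigma'(Z)^2>1$.*

We make Assumption 2 throughout. The condition $\chi>1$ defines the chaotic phase of Poole et al. (2016). By the Gaussian Poincaré inequality, it follows from the other conditions whenever $\mathbb E\sigma(Z)=0$. Examples, after rescaling, are tanh, erf, and centered GELU or Softplus.

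Starting from $\boldsymbol m_0=\boldsymbol v_0=\boldsymbol 0$, AdamNC performs
$$\boldsymbol m_t=\beta_1\boldsymbol m_{t-1}+(1-\beta_1)\nabla F_t(\boldsymbol w_t),\qquad\boldsymbol v_t=\beta_2\boldsymbol v_{t-1}+(1-\beta_2)\nabla F_t(\boldsymbol w_t)^2,$$
$$\boldsymbol w_{t+1}=\boldsymbol w_t-\eta\,\boldsymbol m_t/(\epsilon+\sqrt{\boldsymbol v_t}).$$
We assume $0\le\beta_1\le\beta_2<1$ and $\beta_2>0$. RMSProp has $\beta_1=0$. With $\Gamma=\chi^{(L-2)/2}$, write
$$\eta=\frac{\bar\eta}{\Gamma m^{3/2}},\qquad\epsilon=\frac{\bar\epsilon\,\Gamma}{\sqrt m},\qquad\bar\eta>0,\quad\bar\epsilon\in(0,1].$$
Thus $\bar\eta$ measures the change of the output in one step, and $\bar\epsilon$ measures the stabilizer against a gradient entry of the second layer. In the hidden layers, this is the neural tangent scaling of Yang & Littwin (2023). It keeps the method adaptive as $m$ grows.

## 3 REGRET BOUNDS FOR RMSPROP AND ADAMNC

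Let $L_*=\log(1/\Delta)/\log\chi$.

**Theorem 1** (Below the threshold). *Let $\beta_1<\beta_2$. There are $C,\epsilon_0>0$, depending only on $\sigma,\beta_1,\beta_2$, such that whenever $3\le L\le L_*-C$, some $\Delta$-separated, linearly separable set of three points in $\mathbb R^2$ has the following property.*

*For all $\bar\epsilon\le\epsilon_0$, $\bar\eta>0$ and $\delta\in(0,1)$, there are a periodic stream and $c_0,m_0>0$ such that, for every $m\ge m_0$, with probability at least $1-\delta$,*
$$R(T)\ge c_0T-1/c_0\qquad\text{for all }T\le m^{1/3}/\bar\eta.\tag{1}$$

**Theorem 2** (Above the threshold). *Let Assumption 1 hold, and let*
$$L\ge L_*+C\log\big(n\log(3/\bar\epsilon)\big).$$
*For each $\delta\in(0,1)$ there is $m_0$, independent of $T$ and $\bar\eta$, such that the following holds. Put $E=\bar\eta+\log\frac{2nT}{\bar\epsilon\delta}$. If $m\ge\max\{m_0,(CnE)^3\}$, then with probability at least $1-\delta$, simultaneously for all streams,*
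$$R(T)\le\sum_{t\le T}F_t(\boldsymbol w_t)\le CnE^2/\bar\eta .$$

Fix the hyperparameters. Call a depth *safe* for $(n,\Delta)$ if, for every $\Delta$-separated set of at most $n$ points and every $\delta$, some width requirement $m\ge m(T)$ guarantees a common $o(T)$ regret bound for each stream, with probability $1-\delta$. The two theorems give our main result.

**Corollary 1** (Sharp threshold). *Let $n\ge3$, $\beta_1<\beta_2$ and $\bar\epsilon\le\epsilon_0$. For every $\bar\eta>0$, no depth in $[3,L_*-C]$ is safe, and every depth above $L_*+C\log(n\log(3/\bar\epsilon))$ is safe.*

The corollary covers RMSProp and the default $(\beta_1,\beta_2)=(0.9,0.999)$. The stream in Theorem 1 does not depend on the width, the horizon or the initialization. Its data are NTK-separable (Proposition 1(iii)), so that hypothesis cannot yield a regret bound under any width requirement. In Theorem 2, the choice $\bar\eta=\log T$ gives regret $\mathcal O(n\log T)$.

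**Remark 1.** Sigmoid and uncentered Softplus have $\chi\le1$ after rescaling. For such activations, the proof of Theorem 1 applies with constants depending on $L$. It gives three points satisfying (1) at every depth $L\ge3$, with $\epsilon_0$ depending on $L$.

## 4 TECHNICAL LEMMAS

The results of this section are proved in Section B.

**Gradients at infinite width.** Let $\kappa(\rho)=\mathbb E\sigma(Z)\sigma(Z')$ for standard Gaussians with correlation $\rho$. Let $\kappa_k$ be its $k$-fold iterate, and set
$$Q_l(\rho)=\prod_{k=l}^{L-1}\frac{\kappa'(\kappa_k(\rho))}{\chi},\qquad\tau_l=\chi^{(2-l)/2},\qquad2\le l\le L.$$
Note that $\sum_l\tau_l\le C$. On a probability space $\Omega_l$, take independent centered Gaussian processes $\xi,h,\tilde h$ indexed by unit vectors. Their covariances are $Q_l,\kappa_{l-1},\kappa_{l-2}$, respectively, evaluated at the inner product. Define
$$g(\boldsymbol x)=\tau_l\,\xi(\boldsymbol x)\zeta(\boldsymbol x),\qquad\zeta(\boldsymbol x)=\sigma'(h(\boldsymbol x))\,\sigma(\tilde h(\boldsymbol x)).$$
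This describes a normalized gradient entry of layer $l$. We view $g(\boldsymbol x)$ as one function on the disjoint union $\Omega$ of the $\Omega_l$, equipped with the sum of their measures. Integrals, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ of such functions refer to $\Omega$. In particular, $\|g(\boldsymbol x)\|_1\asymp\|g(\boldsymbol x)\|_2\asymp1$.

Given $\theta\in(0,1]$ and $j\in\mathbb Z$, write $g_j,\xi_j,\zeta_j$ for the values at $(\cos j\theta,\sin j\theta)$. Their joint law is invariant under shifts and reflections of $j$. Put
$$\alpha=\theta\chi^{L/2},\qquad D=g_1-g_0,\qquad A=2g_0-g_1-g_{-1}.$$

**Lemma 1.**

*(a) For $u\in[0,1]$, $1-\kappa_k(1-u)\asymp\min\{1,\chi^ku\}$ and $1-Q_l(1-u)\le C\chi^Lu$. If $L\ge3$, then $1-Q_2(1-u)\asymp\min\{1,\chi^Lu\}$.*

*(b) $\sum_l\tau_l\max_{|\rho|\le1-\Delta}|Q_l(\rho)|\le Ce^{-c(L-L_*)}$.*

*(c) The $L^2(\Omega_l)$ norms of $D$, $A$ and $2\zeta_0-\zeta_1-\zeta_{-1}$ are at most $C\tau_l\alpha$, $C\tau_l\alpha^2$ and $C\theta^2\chi^l$, respectively. Hence $\|D\|_p\le C\alpha$ and $\|A\|_p\le C\alpha^2$ for $p=1,2$.*

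**Dynamics of the margins.** Along the actual finite-width run, let $z_t(i)=y_i\Phi(\boldsymbol w_t,\boldsymbol x_i)$ and $\ell_t=1/(1+e^{z_t(i_t)})$. Define
$$\mu_{t,j}=(1-\beta_1)\sum_{k\le t:\,i_k=j}\beta_1^{t-k}\ell_k,\qquad\nu_{t,j}=(1-\beta_2)\sum_{k\le t:\,i_k=j}\beta_2^{t-k}\ell_k^2,\qquad s_t=\Big(\sum_j\nu_{t,j}\Big)^{1/2}\le1 .$$
Since $\beta_1^2<\beta_2$, the Cauchy–Schwarz and triangle inequalities give, for all real $u_j$,
$$\Big|\sum_j\mu_{t,j}u_j\Big|\le C\Big(\sum_j\nu_{t,j}u_j^2\Big)^{1/2},\qquad s_t\le\sqrt{\beta_2}\,s_{t-1}+\ell_t.\tag{2}$$
With $G_i=y_ig(\boldsymbol x_i)$, set
$$U_t=\frac{\sum_j\mu_{t,j}G_j}{\bar\epsilon+(\sum_j\nu_{t,j}G_j^2)^{1/2}},\qquad\Theta_\nu(u,u')=\int\frac{uu'}{\bar\epsilon+(\sum_j\nu_jG_j^2)^{1/2}} .$$
Here $\nu$ ranges over nonnegative vectors with $s^2:=\sum_j\nu_j\le1$. We have
$$\frac{c}{\bar\epsilon+s}\le\Theta_\nu(G_i,G_i)\le\frac{C}{\max\{\bar\epsilon,\sqrt{\nu_i}\}},\tag{3}$$
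where the lower bound follows from Cauchy–Schwarz on $\Omega_2$.

**Proposition 1.** *Fix a separated $\mathcal S$, as well as $L$, $\bar\epsilon$, $\iota>0$ and $\delta\in(0,1)$. For all large $m$, the following hold with probability at least $1-\delta$.*

*(i) $|z_1(i)|\le M_0:=2\sqrt{\log(4n/\delta)}$ for all $i$.*

*(ii) For every $\bar\eta$, every stream, every $i$ and every $t$ with $\bar\eta\sum_{k\le t}s_k\le m^{1/3}$,*
$$\big|z_{t+1}(i)-z_t(i)-\bar\eta\langle G_i,U_t\rangle\big|\le\iota\bar\eta s_t.\tag{4}$$

*(iii) The gradients $\nabla\Phi(\boldsymbol w_1,\boldsymbol x_i)$, with labels $y_i$, are linearly separable, with a margin relative to their norms that is bounded below independently of $m$. Moreover, some $\boldsymbol w$ has $y_i\Phi(\boldsymbol w,\boldsymbol x_i)\ge m^{1/3}-M_0$ for all $i$.*

**A criterion for linear regret.** Split the indices into nonempty sets $\mathcal F$ (frequent) and $\mathcal R$ (rare). The *word* is a fixed ordering of $\mathcal R$. Its *response* $\Psi$ is $\sum_{t\ge1}U_t$, evaluated for a stream that starts with the word, with $\ell_t$ replaced by $1$ during the word and by $0$ afterwards.

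A *gap* is a finite, possibly empty, string of frequent indices. It is *long* if each frequent index occurs in it at least $K$ times, and *short* otherwise. A stream of the form
$$\text{gap}_0,\ \text{word},\ \text{gap}_1,\ \text{word},\ \dots$$
is *$(K,\varrho)$-sparse* if, for every $k\ge0$, at most $\varrho(k+1)$ of the gaps $0,\dots,k$ are short. Let $N_T$ count the words begun by time $T$.

**Proposition 2.** *Suppose that $\mathcal S$ is separated and that the following hold.*

*(T1) $\Theta_\nu(G_j,G_{j'})>0$ for all $j,j'\in\mathcal F$ and all $\nu$.*

*(T2) For some $\lambda>0$, the functions $\phi_i=G_i+\lambda\sum_{j\in\mathcal F}G_j$ satisfy $\langle\phi_i,\Psi\rangle<0$ and $\langle\phi_i,G_j\rangle<0$ for all $i\in\mathcal R$ and $j\in\mathcal F$.*

*Then for all $\bar\eta$ and $\delta$ there are $K,\varrho,m_0>0$ such that, for $m\ge m_0$, with probability at least $1-\delta$, every $(K,\varrho)$-sparse stream has $R(T)\ge N_T/3-1$ for all $T\le m^{1/3}/\bar\eta$.*

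Informally, (T1) keeps the frequent margins large. Condition (T2) makes a positive combination of margins decrease, so the rare margins stay negative.

## 5 PROOFS OF THEOREMS 1 AND 2

### 5.1 BELOW THE THRESHOLD

Use the points $(\cos j\theta,\sin j\theta)$ for $j=-1,0,1$, with labels $-1,+1,+1$. The vector $(\sin\frac\theta2,\cos\frac\theta2)$ separates them. Let $\mathcal F=\{-1\}$, and let the word be $(1,0)$. Its response is
$$\Psi=\frac{(1-\beta_1)g_1}{\bar\epsilon+\sqrt{1-\beta_2}\,|g_1|}+\sum_{k\ge0}\frac{(1-\beta_1)\beta_1^k(\beta_1g_1+g_0)}{\bar\epsilon+\sqrt{(1-\beta_2)\beta_2^k(\beta_2g_1^2+g_0^2)}} .$$
Let $\Psi_0$ be the same expression with $\bar\epsilon=0$. Both are bounded in absolute value by $C$. The next lemma shows that the word tilts the output in the wrong direction.

**Lemma 2.** *If $\beta_1<\beta_2$, $L\ge3$ and $\alpha$ is small, then $\langle D,\Psi_0\rangle\le-c\alpha^2\log(1/\alpha)+C\alpha^2$.*

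*Proof.* Where $g_1/g_0>0$, we have $\Psi_0=\operatorname{sign}(g_0)\,H(g_1/g_0)$, with
$$H(r)=\frac{1-\beta_1}{\sqrt{1-\beta_2}}\left(1+\frac1{1-\beta_1/\sqrt{\beta_2}}\cdot\frac{\beta_1r+1}{\sqrt{\beta_2r^2+1}}\right).$$
The derivative $H'(1)$ has the sign of $\beta_1-\beta_2$, so it is negative. Hence, for a large constant integer $k$,
$$D\Psi_0\le H(1)D\operatorname{sign}(g_0)-\frac{cD^2}{|g_0|+|D|}+C\big(k|D|-|g_0|\big)_+.\tag{5}$$
Indeed, if $0<(k-1)|D|\le|g_0|$ and $u=D/g_0$, then
$$D\Psi_0-H(1)D\operatorname{sign}(g_0)=|g_0|\,u\,\big(H(1+u)-H(1)\big)\le-c|g_0|u^2 .$$
Otherwise the last term of (5) is at least $C|D|$, which dominates the others. We now integrate the three terms on the right of (5).

For the first, $\int D\operatorname{sign}(g_0)\le\|g_1\|_1-\|g_0\|_1=0$.

For the third, use the identity
$$2(k|D|-|g_0|)_+=|g_0+kD|+|g_0-kD|-2|g_0| .$$
Each of $g_0\pm kD-g_{\pm k}$ is a sum of at most $k^2$ shifts of $A$, and $\|g_{\pm k}\|_1=\|g_0\|_1$. By Lemma 1(c), the integral is at most $C\alpha^2$.

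For the second, restrict to $\Omega_2$. Write $\xi_1=Q_2(\cos\theta)\xi_0+vZ$, with $Z$ independent of $\xi_0$ and $\zeta$. Lemma 1(a) gives $v\asymp\alpha$. Then $D$ equals $vZ\zeta_1$ plus a term not involving $Z$. The function $x\mapsto x^2/(|g_0|+|x|)$ is even and convex, and $Z$ is symmetric, so deleting that term does not increase the expectation. Applying Cauchy–Schwarz conditionally on $\xi_0$, we obtain
$$\int\frac{D^2}{|g_0|+|D|}\ge\mathbb E\frac{(vZ\zeta_1)^2}{|\xi_0\zeta_0|+v|Z\zeta_1|}\ge c\,\mathbb E\frac{v^2}{|\xi_0|+v}\ge c\alpha^2\log\frac1\alpha.\qquad\square$$

**Proof of Theorem 1.** Condition (T1) holds by (3). Take $\lambda=1-C_1\alpha^2$ for a large constant $C_1$. For $i\in\{0,1\}$ we have $\phi_i=g_i-\lambda g_{-1}$, and Lemma 1(c) gives
$$\langle\phi_i,G_{-1}\rangle=\tfrac12\|g_i-g_{-1}\|_2^2-C_1\alpha^2\|g_0\|_2^2<0 .$$
Also $\phi_i=(i+1)D+A+C_1\alpha^2g_{-1}$. By Lemma 2,
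$$\langle\phi_i,\Psi\rangle\le-c\alpha^2\log(1/\alpha)+C\alpha^2+2|\langle D,\Psi-\Psi_0\rangle| .$$
Fix $\alpha$ to be a constant so small that $\lambda>0$ and the first two terms sum to at most $-\alpha^2$.

Comparing the two series term by term, and using $\sum_k(\beta_1/\beta_2)^k<\infty$, gives
$$|\Psi-\Psi_0|\le C\sum_{j=0,1}\mathbf 1\{g_j\ne0\}\min\{1,\bar\epsilon/|g_j|\}.$$
The law of $g_j/\tau_l$ on $\Omega_l$ depends only on $\sigma$. By Cauchy–Schwarz on each $\Omega_l$,
$$|\langle D,\Psi-\Psi_0\rangle|\le C\sum_{l=2}^\infty\chi^{(2-l)/2}\,\omega\big(\bar\epsilon\chi^{(l-2)/2}\big),$$
where $\omega$ is bounded, depends only on $\sigma$, and tends to $0$ at $0$. By dominated convergence, this is at most $\alpha^2/4$ for $\bar\epsilon\le\epsilon_0$, with $\epsilon_0$ independent of $L$. Thus (T2) holds.

Apply Proposition 2 to the stream that repeats $K$ copies of $-1$ followed by $1,0$. It has $N_T\ge T/(K+2)-1$, which gives (1). Finally, $1-\cos\theta\ge\theta^2/4=\alpha^2\chi^{-L}/4\ge\Delta$ whenever $L\le L_*-C$. $\square$

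### 5.2 ABOVE THE THRESHOLD

**Lemma 3.** *Under Assumption 1,*
$$\Big|\sum_{j\ne i}\mu_{t,j}\Theta_{\nu_t}(G_i,G_j)\Big|\le Cne^{-c(L-L_*)}\frac{s_t}{\bar\epsilon+s_t}.$$

*Proof.* The sum equals $\int G_iV$, where $V$ is $U_t$ with the $i$-th term deleted from its numerator. Put $S^2=\sum_{j\ne i}\nu_{t,j}G_j^2$. By (2), $|V|\le\bar V:=CS/(\bar\epsilon+S)$. The $L^2(\Omega_l)$ norm of $\bar V$ is at most $Cs_t/(\bar\epsilon+s_t)$.

On $\Omega_l$, condition on $\zeta$ and on $\xi(\boldsymbol x_j)$ for all $j\ne i$. Then $\bar V$ is fixed, and $V$ is an *even* function of the Gaussian $X=\xi(\boldsymbol x_i)$. Let $u$ and $p$ be the conditional mean and density of $X$. Since $p(x)-p(-x)$ has constant sign for $x>0$,
$$\big|\mathbb E[XV\mid\cdot\,]\big|\le\bar V\int_0^\infty x\,|p(x)-p(-x)|\,dx=\bar V|u| .$$
This bound also holds when the conditional variance is zero.

Let $q_l=\max_{|\rho|\le1-\Delta}|Q_l(\rho)|$. If $nq_l\le1/2$, the covariance matrix of the conditioning Gaussians is at least $I/2$, so $\mathbb Eu^2\le2nq_l^2$. In every case $\mathbb Eu^2\le1$. Hence $\mathbb Eu^2\le(2nq_l)^2$.

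Since $u$ and $\zeta$ are independent, Cauchy–Schwarz bounds the contribution of $\Omega_l$ by $C\tau_lnq_l\,s_t/(\bar\epsilon+s_t)$. Sum over $l$ using Lemma 1(b). $\square$

**Lemma 4.** *For every $t$,* $\displaystyle\sum_{k\le t}\frac{s_k}{\bar\epsilon+s_k}\le C\log(3/\bar\epsilon)\sum_{k\le t}\frac{\ell_k}{\bar\epsilon+s_k}$.

*Proof.* Let $J_k=\log\frac{\bar\epsilon+s_k}{\bar\epsilon+\sqrt{\beta_2}s_{k-1}}$, which lies in $[0,\log(2/\bar\epsilon)]$. Since $s_0=0$,
$$\sum_{k\le t}J_k\ge\sum_{k\le t}\log\frac{\bar\epsilon+s_k}{\bar\epsilon+\sqrt{\beta_2}s_k}\ge(1-\sqrt{\beta_2})\sum_{k\le t}\frac{s_k}{\bar\epsilon+s_k}.$$
On the other hand, $J_k\le(1+J_k)(1-e^{-J_k})$, and (2) gives $1-e^{-J_k}\le\ell_k/(\bar\epsilon+s_k)$. $\square$

**Proof of Theorem 2.** Apply Proposition 1 with $\iota=e^{-c(L-L_*)}$. Let $T'\le T$ be the largest time with $\bar\eta\sum_{k\le T'}s_k\le m^{1/3}$. Define the accumulated effect of example $i$ on its own margin, and its maximum:
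$$P_t(i)=\bar\eta\sum_{k\le t}\mu_{k,i}\Theta_{\nu_k}(G_i,G_i),\qquad P_t=\max_iP_t(i).$$
Both are nondecreasing in $t$. By (3),
$$\bar\eta\sum_{k\le t}\frac{\ell_k}{\bar\epsilon+s_k}\le CnP_t.\tag{6}$$
Sum (4) and apply Lemma 3, Lemma 4 and (6). For $t\le T'$, the depth condition gives
$$|z_{t+1}(i)-z_1(i)-P_t(i)|\le Cn^2\log(3/\bar\epsilon)\,e^{-c(L-L_*)}P_t\le P_t/2.\tag{7}$$

We claim that $P_{T'}\le CE$. Choose $i$ with $P_{T'}(i)=P_{T'}$. Let $t\le T'$ be the last time at which $i_t=i$ and $z_t(i)\le\log(T/\bar\epsilon)$. By (7),
$$P_{t-1}(i)\le\log(T/\bar\epsilon)+M_0+P_{T'}/2 .$$
For $k\ge t$, split $\mu_{k,i}$ into $\beta_1^{k-t}\mu_{t,i}$ and the part due to later presentations of $i$.

- Since $\nu_{k,i}\ge\beta_2^{k-t}\nu_{t,i}$, (2) and (3) show that the first part adds at most $C\bar\eta\sum_{j\ge0}(\beta_1/\sqrt{\beta_2})^j\le C\bar\eta$ to $P_{T'}(i)$.
- The later presentations have $\sum\ell_k\le\bar\epsilon$. By (3), they also add at most $C\bar\eta$.

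If there is no such $t$, only the second contribution occurs. This proves the claim.

By (2) and (6),
$$\bar\eta\sum_{k\le T'}s_k\le C\bar\eta\sum_{k\le T'}\ell_k\le CnE .$$
One more step adds at most $\bar\eta\le E$ to the left side, so the width condition forces $T'=T$. By (7), all margins stay above $-CE$. Finally, $f(z)\le2(1+(-z)_+)/(1+e^z)$, so
$$\sum_{t\le T}F_t(\boldsymbol w_t)\le CE\sum_{t\le T}\ell_t\le CnE^2/\bar\eta.\qquad\square$$

## 6 REGRET UNDER RANDOM SAMPLING

Theorem 1 uses the order of two examples, a small stabilizer, and $\beta_1<\beta_2$. None of these is needed up to half of the threshold.

**Theorem 3.** *Fix any $\beta_1\le\beta_2$ and $\bar\epsilon\in(0,1]$. There is $L_0$ such that, whenever $L_0\le L\le L_*/2$, some $\Delta$-separated set of three points in $\mathbb R^2$ has the following property.*

*For all $\bar\eta>0$ and $\delta\in(0,1)$, there are a distribution on these points and $c_0,m_0>0$ such that, for every $m\ge m_0$, an i.i.d. stream from this distribution satisfies (1) with probability at least $1-\delta$.*

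The idea is that normalization gives the late layers more weight in the response to a rare, misclassified example than in the response to a frequent, well-classified one.

*Proof.* In this proof, constants may also depend on $\bar\epsilon$. Use the points $j=-1,0,1$ with labels $+1,-1,+1$ and $\theta=2\chi^{-L}$. Then $1-\cos\theta\ge\chi^{-2L}\ge\Delta$ and $\alpha^4=4\theta^2$. Also $\alpha$ is small when $L_0$ is large.

Let $\mathcal F=\{-1,1\}$, and let the word be $(0)$. By (3) and Lemma 1(c), $\Theta_\nu(g_1,g_{-1})\ge c-C\alpha>0$, so (T1) holds. The response is $\Psi=-\psi(g_0)$, where
$$\psi(x)=\sum_{k\ge0}\frac{(1-\beta_1)\beta_1^kx}{\bar\epsilon+\sqrt{(1-\beta_2)\beta_2^k}\,|x|}.$$
The ratio $\psi(x)/x$ is positive and strictly decreasing in $|x|$, and $|\psi(x)-x/\bar\epsilon|\le Cx^2$. Define
$$r=\frac{\langle A,g_0\rangle}{\langle g_0,g_0\rangle},\qquad r'=\frac{\langle A,\psi(g_0)\rangle}{\langle g_0,\psi(g_0)\rangle}.$$
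Both have absolute value at most $C\alpha^2$. We will show that
$$r-r'\ge(cL-C)\theta^2.\tag{8}$$

Let $r_l,r_l'$ be the same ratios computed on $\Omega_l$. Put $X=\xi_0\zeta_0$ and $e_l=\mathbb E[X\psi(\tau_lX)]/\tau_l$. The numbers $e_l$ do not depend on $L$, and $c\le e_2<e_3<\dots\le C$. We have $r=\sum_l\pi_lr_l$ and $r'=\sum_l\pi_l'r_l'$ for probability vectors $\pi_l\propto\tau_l^2$ and $\pi_l'\propto\tau_l^2e_l$. Below, $Q_l$ stands for $Q_l(\cos\theta)$, which lies in $[1/2,1]$ by Lemma 1(a).

**Within a layer.** Since $\mathbb E[\xi_{\pm1}\mid\xi_0]=Q_l\xi_0$,
$$r_l'-r_l=Q_l\,\mathbb E\left[\xi_0(2\zeta_0-\zeta_1-\zeta_{-1})\left(\frac{\psi(\tau_lX)}{\tau_le_l}-\frac X\chi\right)\right].$$
The expansion of $\psi$ gives $|e_l-\chi/\bar\epsilon|\le C\tau_l$, and shows that the last factor has $L^2$ norm at most $C\tau_l$. By Lemma 1(c),
$$\sum_l\pi_l'|r_l'-r_l|\le C\theta^2\sum_l\tau_l^3\chi^l\le C\theta^2 .$$

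**Between layers.** Let $\rho=\kappa_{l-1}(\cos\theta)$. The covariances give $r_l=2-2Q_l\rho\kappa'(\rho)/\chi$ and $r_{l+1}=2-2Q_l\kappa(\rho)$.

The function $\kappa$ is the generating function of a nonconstant integer random variable $N$ (Section B.1). Therefore $\kappa(\rho)-\rho\kappa'(\rho)/\chi$ vanishes at $1$, with derivative $-\operatorname{Var}(N)/\chi<0$. Lemma 1(a) now gives $r_l-r_{l+1}\ge c\theta^2\chi^l$. Moreover,
$$\sum_{k>l}(\pi_k'-\pi_k)=\sum_{j\le l<k}(\pi_j\pi_k'-\pi_j'\pi_k)\ge c\chi^{-l}.$$
Indeed, every term is nonnegative, and the term $j=2$, $k=l+1$ is at least $c\tau_{l+1}^2(e_3-e_2)$. Summation by parts yields
$$\sum_l(\pi_l-\pi_l')r_l=\sum_{l=2}^{L-1}(r_l-r_{l+1})\sum_{k>l}(\pi_k'-\pi_k)\ge c(L-2)\theta^2 .$$
Together with the previous step, this proves (8).

**Condition (T2).** Let $\bar r=(r+r')/2$ and $\lambda=1/(2-\bar r)$, so that $\phi_0=\lambda(\bar rg_0-A)$. For large $L_0$, (8) gives
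$$\langle\phi_0,\Psi\rangle=-\lambda(\bar r-r')\langle g_0,\psi(g_0)\rangle<0 .$$
By reflection symmetry, (8) and $\alpha^4=4\theta^2$,
$$\langle\phi_0,g_{\pm1}\rangle=\langle\phi_0,g_0-A/2\rangle\le\lambda\big((\bar r-r)\|g_0\|_2^2+C\alpha^4\big)<0 .$$

**Sampling.** Take $K,\varrho$ from Proposition 2, applied with $\delta/3$. Sample index $0$ with probability $p$, and each other index with probability $(1-p)/2$. The gaps are i.i.d., and the probability $b(p)$ that a gap is short tends to $0$ as $p\to0$.

The running fractions of short gaps form a reverse martingale. By the maximal inequality, the stream is $(K,\varrho)$-sparse except with probability $b(p)/\varrho$, which is at most $\delta/3$ for small $p$. By the strong law of large numbers, there is $C'$ such that $N_T\ge pT/2-C'$ for all $T$, except with probability $\delta/3$. Proposition 2 gives (1). $\square$

## 7 CONCLUSION

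On wide networks with smooth activations, interpolation and NTK-separability do not ensure sublinear regret for RMSProp or AdamNC. In the chaotic phase, a guarantee appears at depth $\log(1/\Delta)/\log\chi$, where the network begins to decorrelate the closest inputs. Random sampling can lower this depth by at most a factor of two, asymptotically.

**Limitations.** The results concern the kernel regime and batch size one. The width $m_0$ is not explicit, and the rate $c_0$ may be small. We do not show that the term $\log(n\log(3/\bar\epsilon))$ is necessary. For i.i.d. streams, and for $\beta_1=\beta_2$, the factor of two remains open. Theorem 2 concerns a finite pool of examples and gives no generalization guarantee.

## A RELATED WORKS

**Convergence and divergence of Adam.** The idea that normalization underweights rare large gradients is due to Reddi et al. (2018). Heilman & Mohanty (2026) extend their counterexample to all decay rates. Zhang et al. (2022) prove convergence when $\beta_2$ is chosen close to $1$ after the finite sum is fixed, whereas Theorem 2 allows every $\beta_2\in(0,1)$. Dereich et al. (2025) show on quadratic problems that symmetry of the data decides whether Adam finds the minimizer. Lemma 3 uses a related symmetry, taken across neurons.

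For deep networks, Dereich et al. (2024) prove non-convergence with non-vanishing learning rates when the optimal risk is positive. Do et al. (2025) prove non-convergence to the optimal risk for a class of methods that includes SGD. Our lower bounds hold on interpolable, NTK-separable data, and arise from the adaptive denominator.

The online question comes from Anonymous. The gradient bound in Lemma 1 of that manuscript, combined with the width condition in its Theorem 5, allows the output to change by only $\mathcal O(1/D_{\ell_2})$ on the ball of radius $D_{\ell_2}$ containing the comparator. Our lower bounds concern a different scaling and do not conflict with that theorem.

**Wide and deep networks.** Yang & Littwin (2023) derive the infinite-width dynamics of adaptive optimizers for a fixed number of steps, and Malladi et al. (2023) treat sign descent. Proposition 1 is a version of this limit that is uniform over streams and growing horizons. Its proof uses standard Gaussian conditioning (Yang, 2020).

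We use the correlation maps of Daniely et al. (2016) and Poole et al. (2016), and their interpretation as branching processes (Liang & Tran-Bach, 2022). Decorrelation of gradients with depth was studied by Balduzzi et al. (2017). The closest work on the benefit of depth is Agarwal et al. (2021). They show that depth $\mathcal O(\log(n/\Delta))$ makes the NTK well conditioned, which speeds up gradient descent. Here depth determines whether the regret is sublinear at all.

## B PROOFS OF THE RESULTS IN SECTION 4

### B.1 PROOF OF LEMMA 1

The Hermite expansion gives $\kappa(\rho)=\sum_k\hat\sigma_k^2\rho^k$ and $\kappa^{(j)}(\rho)=\mathbb E\sigma^{(j)}(Z)\sigma^{(j)}(Z')$ for $j\le3$. Thus $\kappa$ and $\kappa'/\chi$ are probability generating functions, and so are all $\kappa_k$ and $Q_l$. A non-affine function with bounded derivative is not a polynomial, so infinitely many $\hat\sigma_k$ are nonzero.

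We have $\kappa_k'(1)=\chi^k$. The recursion $\kappa_{k+1}''(1)=\kappa''(1)\chi^{2k}+\chi\kappa_k''(1)$ gives $\kappa_k''(1)\le C\chi^{2k}$.

The variable generated by $\kappa'\circ\kappa_k/\chi$ has mean $\kappa''(1)\chi^{k-1}$ and $L^2$ norm at most $C\chi^k$. The function $Q_l$ generates an independent sum of such variables. Hence $Q_l'(1)\le C\chi^L$ and $Q_l''(1)\le C\chi^{2L}$. If $L\ge3$, then also $Q_2'(1)\ge c\chi^L$.

**(a)** Let $P$ generate $N$, and let $Y$ be binomial with parameters $N$ and $u$. Then $1-P(1-u)=\mathbb P(Y>0)$. The first and second moment methods give
$$\frac{(P'(1)u)^2}{P'(1)u+P''(1)u^2}\le1-P(1-u)\le\min\{1,P'(1)u\}.$$
Insert the bounds above.

**(b)** Let $|\rho|\le1-\Delta$ and $k\ge L_*$. By (a), $|\kappa_k(\rho)|\le\kappa_k(1-\Delta)\le1-c$. Since $\kappa'$ is strictly increasing on $[0,1]$, the $k$-th factor of $Q_l$ has absolute value at most $e^{-c'}$, where we may take $0<c'\le\frac14\log\chi$. The other factors have absolute value at most $1$. Thus $|Q_l(\rho)|\le Ce^{-c'(L-L_*-l)}$, and $\sum_l\tau_le^{c'l}\le C$.

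**(c)** If $P$ generates $N$, then $P(\cos\vartheta)=\mathbb Ee^{\mathrm i\vartheta S}$, where $S$ is a sum of $N$ independent signs. Consider a Gaussian sequence with covariance $P(\cos((j-j')\theta))$. Its first and second differences have variances
$$\mathbb E|e^{\mathrm i\theta S}-1|^2\le\theta^2\mathbb EN,\qquad\mathbb E|e^{\mathrm i\theta S}-1|^4\le3\theta^4\mathbb EN^2 .$$
Apply this to $\xi,h,\tilde h$. Both $\zeta$ and $\xi\zeta$ are fixed $C^2$ functions of these Gaussians, with derivatives of polynomial growth. Taylor's formula and Hölder's inequality give the stated bounds. $\square$

### B.2 PROOF OF PROPOSITION 1

Here constants may also depend on $\mathcal S,L,\bar\epsilon$, and limits are in probability as $m\to\infty$. Define
$$\boldsymbol b^{(L)}=\boldsymbol a,\qquad\boldsymbol d^{(l)}=\boldsymbol b^{(l)}\odot\sigma'(\boldsymbol h^{(l)}),\qquad\boldsymbol b^{(l-1)}=\boldsymbol W^{(l)\top}\boldsymbol d^{(l)} .$$
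Let $\hat G_i(\boldsymbol w)=\sqrt m\,y_i\nabla\Phi(\boldsymbol w,\boldsymbol x_i)/\Gamma$. Its $l$-th block is $y_i\boldsymbol d^{(l)}\boldsymbol\varphi^{(l-1)\top}/\Gamma$. Write $\langle\cdot,\cdot\rangle_m$ for the Euclidean inner product divided by $m^2$, and $\|\cdot\|_m$ for its norm.

**Initialization.** With probability tending to one, $\|\boldsymbol W^{(l)}\|\le3$ for $l\ge2$, and $\|\boldsymbol\varphi^{(l)}\|,\|\boldsymbol b^{(l)}\|\le C\sqrt m$. Each $\boldsymbol b^{(l)}$ and $\boldsymbol d^{(l)}$ is then the image of $\boldsymbol a$ under a matrix of norm at most $C$ that is independent of $\boldsymbol a$. So, with probability tending to one, also $\|\boldsymbol b^{(l)}\|_\infty\le\log m$.

Below, convergence of an empirical law means weak convergence together with convergence of second moments. Given the lower layers, the rows of $(\boldsymbol h^{(l)}(\boldsymbol x_i))_i$ are i.i.d. Gaussian. By induction, their empirical law converges to the Gaussian law with covariance $\kappa_{l-1}$. In particular, $z_1(i)$ is conditionally a centered Gaussian with variance tending to $1$. Hence (i) fails with probability at most $\delta/2+o(1)$.

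We claim that, for $l\ge2$, the empirical law of the rows of $(\boldsymbol h^{(l)}(\boldsymbol x_i),\boldsymbol b^{(l)}(\boldsymbol x_i))_i$ converges to the law of $(h(\boldsymbol x_i),\chi^{(L-l)/2}\xi(\boldsymbol x_i))_i$ on $\Omega_l$. For $l=L$ this follows from the independence of $\boldsymbol a$.

For $l<L$, let $\Pi$ project onto the span of the $\boldsymbol\varphi^{(l)}(\boldsymbol x_i)$. Let $\boldsymbol W'$ be an independent copy of $\boldsymbol W=\boldsymbol W^{(l+1)}$, and set $\tilde{\boldsymbol W}=\boldsymbol W(I-\Pi)+\boldsymbol W'\Pi$. This matrix has the law of $\boldsymbol W$. It is independent of $\boldsymbol W\Pi$ and the other layers, and hence of $\boldsymbol h^{(l)}$ and $\boldsymbol d^{(l+1)}$ on the data. Moreover,
$$\boldsymbol b^{(l)}=\tilde{\boldsymbol W}^\top\boldsymbol d^{(l+1)}+\Pi(\boldsymbol W-\boldsymbol W')^\top\boldsymbol d^{(l+1)} .$$
The last term is the image of $\boldsymbol a$ under an independent matrix of rank at most $n$ and norm $O_{\mathbb P}(1)$. Its norm is therefore $O_{\mathbb P}(1)$, which is negligible against $\sqrt m$. The first term has conditionally i.i.d. Gaussian rows, with covariances $\boldsymbol d^{(l+1)}(\boldsymbol x_i)^\top\boldsymbol d^{(l+1)}(\boldsymbol x_j)/m$. By downward induction, these converge to $\chi^{L-l}Q_l(\langle\boldsymbol x_i,\boldsymbol x_j\rangle)$. This proves the claim.

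Entries of a hidden block are indexed by all pairs of neurons in two adjacent layers. So the empirical law of $(\hat G_i(\boldsymbol w_1))_i$ in block $l\ge2$ converges to the law of $(G_i)_i$ on $\Omega_l$. The first block has $\|\cdot\|_m$-norm $O(m^{-1/2})$.

The integrands defining $\Theta_\nu(G_i,G_j)$ form a family that is equicontinuous on compact sets, with a common quadratic bound. Their empirical versions therefore converge to $\Theta_\nu(G_i,G_j)$ uniformly in $\nu$.

**Stability.** Let $\mathcal B$ be the Euclidean ball of radius $r=m^{-1/7}$ about $\boldsymbol w_1$. Forward induction shows that each $\boldsymbol h^{(l)}$ and $\boldsymbol\varphi^{(l)}$ changes by at most $Cr\sqrt m$ in $\mathcal B$. Backward induction, using $\|\boldsymbol b^{(l)}\|_\infty\le\log m$ at $\boldsymbol w_1$, shows that each $\boldsymbol b^{(l)}$ and $\boldsymbol d^{(l)}$ changes by at most $Cr\sqrt m\log m$. Thus
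$$\sup_{\boldsymbol w\in\mathcal B}\|\hat G_i(\boldsymbol w)-\hat G_i(\boldsymbol w_1)\|_m\le Cr\log m=o(1).\tag{9}$$

**Part (ii).** The update is $\boldsymbol w_{t+1}-\boldsymbol w_t=\eta\hat U_t$, where $\hat U_t=M/(\bar\epsilon+S)$ and
$$M=(1-\beta_1)\sum_{k\le t}\beta_1^{t-k}\ell_k\hat G_{i_k}(\boldsymbol w_k),\qquad S^2=(1-\beta_2)\sum_{k\le t}\beta_2^{t-k}\ell_k^2\hat G_{i_k}(\boldsymbol w_k)^2 .$$
While the iterates lie in $\mathcal B$, we have $\|\hat U_t\|_m\le Cs_t$, so $\|\boldsymbol w_{t+1}-\boldsymbol w_t\|\le C\bar\eta s_t/\sqrt m$. By induction, $\|\boldsymbol w_{t+1}-\boldsymbol w_1\|\le Cm^{-1/6}\le r$ at all the stated times.

Define $M',S',\hat U_t'$ by replacing each $\hat G_{i_k}(\boldsymbol w_k)$ with $\hat G_{i_k}(\boldsymbol w_1)$, keeping the same $\ell_k$. Define $S''$ like $S$, using the differences of these two vectors. Entrywise,
$$|M-M'|\le CS'',\qquad|S-S'|\le S'',\qquad|M'|\le CS' .$$
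Hence $|\hat U_t-\hat U_t'|\le CS''/\bar\epsilon$, and (9) gives $\|\hat U_t-\hat U_t'\|_m=o(1)s_t$. By the mean value theorem and (9),
$$z_{t+1}(i)-z_t(i)=\bar\eta\langle\hat G_i(\boldsymbol w_1),\hat U_t'\rangle_m+o(1)\bar\eta s_t .$$
Uniform convergence in $\nu$, together with $\sum_j\mu_{t,j}\le Cs_t$, gives (4). None of the $o(1)$ bounds depends on $t$, $\bar\eta$ or the stream.

**Part (iii).** The product $\langle g(\boldsymbol x_i),g(\boldsymbol x_j)\rangle$ is a power series in $\langle\boldsymbol x_i,\boldsymbol x_j\rangle$ with nonnegative coefficients, infinitely many of them positive. The matrices $[\langle\boldsymbol x_i,\boldsymbol x_j\rangle^k]_{ij}$ are positive semidefinite and tend to $I$. So the Gram matrix of the $G_i$ is positive definite.

For large $m$ there is therefore $\boldsymbol u$ with $\|\boldsymbol u\|_m\le C$ and $\langle\hat G_i(\boldsymbol w_1),\boldsymbol u\rangle_m=2$ for all $i$. This is the asserted separability. The point $\boldsymbol w_1+m^{1/3}\boldsymbol u/(\Gamma m^{3/2})$ lies in $\mathcal B$. By (9), moving to it raises every margin by at least $m^{1/3}$. $\square$

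### B.3 PROOF OF PROPOSITION 2

Here constants may depend on the data, $L$, $\lambda$, $\delta$ and all hyperparameters. They do not depend on $K$, $\varrho$, the level $M'$ below, or $\iota$ once it is small. Work on the event of Proposition 1. Since $s_t\le1$, (4) holds up to time $T$, and each margin moves by at most $C$ per step. Set
$$u_t=\min_{j\in\mathcal F}z_t(j),\qquad Y_t(i)=z_t(i)+\lambda\sum_{j\in\mathcal F}z_t(j)\quad(i\in\mathcal R).$$

Suppose that the steps $t,\dots,t'-1$ lie in one gap, and let $\Sigma$ be the sum of their $\ell_k$. By (2), over these steps
$$\sum_ks_k\le C(s_{t-1}+\Sigma),\qquad\sum_k\sum_{i\in\mathcal R}\mu_{k,i}\le Cs_{t-1},\qquad\sum_k\sum_{j\in\mathcal F}\mu_{k,j}\ge(1-\beta_1)\Sigma .$$
By compactness, (T1) holds with a uniform positive lower bound. So, for small $\iota$, (4) gives
$$z_{t'}(j)-z_t(j)\ge c\Sigma-C\quad(j\in\mathcal F),\qquad Y_{t'}(i)-Y_t(i)\le C(1+\Sigma).\tag{10}$$
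As $\nu\to0$, $\Theta_\nu(\phi_i,G_j)\to\langle\phi_i,G_j\rangle/\bar\epsilon<0$. Hence there is $s_*>0$ such that, for small $\iota$,
$$Y_{t'}(i)-Y_t(i)\le Cs_{t-1}\qquad\text{if }s_k\le s_*\text{ for all }t\le k<t'.\tag{11}$$
We also use the following consequence of the definition of $s$: after $N$ consecutive steps with $\ell_k\le\ell$, we have $s\le\beta_2^{N/2}+\ell$.

**Step 1: a potential.** For large constants $M$ and $\Lambda$, put
$$V_t=\max_{i\in\mathcal R}Y_t(i)+\Lambda(M-u_t)_+ .$$
We show that $V$ rises by at most $C$ over any gap. Split the gap at the first time that $u\ge M$, if there is one.

Before that time, (10) shows that $(M-u)_+$ falls by at least $c\Sigma-C$, while each $Y(i)$ rises by at most $C(1+\Sigma)$. For large $\Lambda$, the net rise is at most $C$.

After that time, (10) gives $u\ge M-C$, so $\ell_k\le s_*/2$ if $M$ is large. Then (11) applies after a bounded number of steps, and again the rise is at most $C$.

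Consequently, $V$ is at most a constant $\bar V$ at the start of the first word. It rises by at most a constant $C_1$ over any word together with the following gap.

**Step 2: isolated words.** Let $\gamma=\frac{\bar\eta}2\min_i|\langle\phi_i,\Psi\rangle|$. Take $M'=N^2$ for a large integer $N$, and let $K\ge N$. Suppose that a word starts at a time $t$ with $u_t\ge M'$ and $V_t\le\bar V$, and that both adjacent gaps are long. Then
$$z_t(i)\le\bar V-\lambda M'<0\qquad(i\in\mathcal R).\tag{12}$$
We claim that each $Y(i)$ falls by at least $\gamma$ over this word and the next gap.

Frequent examples presented within $N$ steps of $t$ have $\ell_k\le e^{CN-N^2}$. Thus $s_{t-1}\to0$ as $N\to\infty$. By (12), $\ell_k\to1$ during the word. So, for each fixed $k$, $U_{t+k}$ converges in $L^2$ to the corresponding term of $\Psi$, uniformly over such words. The series for $\Psi$ converges geometrically in $L^2$.

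Choose a large $N_0$, and then take $N$ large and $\iota$ small. The first $N_0$ steps then change $Y(i)$ by at most $\bar\eta\langle\phi_i,\Psi\rangle+\gamma/2\le-3\gamma/2$. From the last of these steps to the end of the gap, (10) gives $s_k\le\beta_2^{(N_0-n)/2}+e^{C-M'}$. For large $N_0$ and $N$, (11) bounds the remaining rise by $\gamma/2$. This proves the claim.

**Step 3: counting.** By (10), there is a constant $C_0$ that bounds the fall of any frequent margin between two times in a gap, or in a word and its following gap. Take $K$ so large that every long gap ends with
$$z(j)\ge\min\{M',\ z_{\rm start}(j)+M'+M_0+2C_0\}\qquad(j\in\mathcal F),$$
where $z_{\rm start}$ is the value at the start of the gap. This is possible by (10): either $z(j)$ reaches $M'+C_0$ during the gap, or $\Sigma\ge K/(1+e^{M'+C_0})$.

Let $\varrho=\min\{1/8,\gamma/(8C_1)\}$. Then gap $0$ is long. Put $q_1=0$. Let $q_{k+1}=(q_k-1)_+$ if gap $k$ is long, and $q_{k+1}=q_k+1$ otherwise. By induction, $u\ge M'-C_0q_k$ at the start of word $k$.

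Call word $k$ *good* if $q_k=0$ and gap $k$ is long. In that case gap $k-1$ is long as well. Every other word changes $q$ by $\pm1$, and $q$ increases only at short gaps. Hence at most $2\varrho(k+1)\le4\varrho k\le k/2$ of the first $k$ words are not good.

We show by induction that $V\le\bar V$ at the start of every word begun by time $T$. Suppose this holds for the first $k$ words. By Step 2, each good word with its following gap lowers $V$ by at least $\gamma$, since $u\ge M'\ge M$ at both ends. So at the start of word $k+1$,
$$V\le\bar V+4\varrho kC_1-\gamma k/2\le\bar V .$$

By (12), the first example of every good word is misclassified, and it costs at least $\log2$. The cumulative loss is therefore at least $(\log2)N_T/2\ge N_T/3$. By Proposition 1(iii), the infimum in $R(T)$ is at most $Te^{M_0-m^{1/3}}$, which is at most $1$ for large $m$. $\square$
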